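\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\viol}{\operatorname{viol}}

\title{Exponential Lower Bounds for Evaluating the \texorpdfstring{$M$}{M}-Convex Extension by Column Generation from the Offset Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex extension of an $M$-convex function at a fractional point is the value of a linear program whose columns are the neighboring integer points. Maggiar and Candogan solve this program in oracle-polynomial time by the ellipsoid method. They propose column generation from an offset-sweep warm start as the practical alternative, and leave its worst-case iteration count open. We show that this count is exponential in the dimension $n$. Our bounds concern the unstabilized method that adds one column of most negative reduced cost per iteration, and they hold however ties are broken. For any sweep ordering fixed in advance, the method can need $\Omega(2^{n/4})$ iterations if it keeps only the current basis. It can need $\Omega(1.27^n)$ iterations if it never deletes a starting column, in particular if it keeps every column. In the second case, randomizing the ordering does not give a polynomial bound either. On one family of instances the expected count is $2^{\Omega(n)}$, and on another all but a $2^{-\Omega(n^{1/3})}$ fraction of the orderings need $2^{\Omega(n^{1/3})}$ iterations.
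\end{abstract}

\section{Introduction}

An $M$-convex function $f$ coincides with its lower convex envelope $f^{**}$ on the integer lattice, and the envelope at a fractional point depends only on the values of $f$ in the surrounding unit cube \citep{murota2003}. \citet{mc2026} use these facts to round the convex relaxation of a linearly coupled sum of $M$-convex functions. For each summand, their rounding step needs an optimal solution of the \emph{decomposition LP}
\begin{align}
f^{**}(x^*)=\min_{\lambda\ge0}\Big\{\sum_{v\in\mathcal V}\lambda_vf(v):\ \sum_{v\in\mathcal V}\lambda_vv=x^*\Big\}.\label{eq:lp}
\end{align}
In this paper an \emph{instance} consists of an integer-valued $M$-convex function $f$ on the canonical domain $\mathcal X=\{x\in\mathbb Z_{\ge0}^n:\sum_jx^j=p\}$ and a rational point $x^*\in(0,1)^n$ with coordinate sum $p$. The columns, or \emph{candidates}, are then $\mathcal V=\mathcal X\cap\{0,1\}^n$, and the constraints imply $\sum_v\lambda_v=1$. We write $x(I)=\sum_{j\in I}x^j$ and $t_+=\max\{t,0\}$. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. For a set $S$ of integers, $S_{<k}=\{j\in S:j<k\}$ and $S+k=S\cup\{k\}$.

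\citet[Thm.~1]{mc2026} solve~\eqref{eq:lp} with polynomially many evaluations of $f$ by the ellipsoid method. For actual computation they recommend column generation, started from a decomposition of $x^*$ that they call the offset sweep. Each pricing step is an $M$-convex minimization, and for separable $f$ the sweep is already optimal. They point out in their Remark~1 that no polynomial iteration bound is known for this method. We prove that there is none, so their theorem does not carry over from the ellipsoid method to the practical algorithm.

\paragraph{Contributions.} All of our bounds are for the method of Section~\ref{sec:method}, which adds one column of most negative reduced cost per iteration. They hold for every choice among ties, and $x^*$ has $O(n)$ bits per coordinate.
\begin{enumerate}
\item \textbf{Keeping only the basis} (Theorem~\ref{thm:basis}). This is the variant that Maggiar and Candogan describe. For any sweep ordering fixed in advance, it can take $2^{n/4-2}$ iterations.
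\item \textbf{Keeping the starting columns} (Theorem~\ref{thm:keep}). For any ordering fixed in advance, one instance with costs $O(n^3)$ forces $\Omega(1.27^n)$ iterations under every deletion rule that spares the starting columns. The worst case without deletions is therefore $2^{\Theta(n)}$.
\item \textbf{Random orderings} (Theorem~\ref{thm:random}). Under the rules of item~2, a uniformly random ordering can take $2^{\Omega(n)}$ iterations in expectation. On a second family it takes $2^{\Omega(n^{1/3})}$ iterations with probability $1-2^{-\Omega(n^{1/3})}$.
\end{enumerate}
In the first two results, more than $98\%$ of the initial optimality gap remains after exponentially many iterations. All three persist when the cost is an arbitrarily small perturbation of a separable one (Remark~\ref{rem:separable}).

\subsection{Background}

\subsubsection{\texorpdfstring{$M$}{M}-Convexity}\label{sec:mconvex}

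Let $\chi_u$ be the $u$-th unit vector. A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ with nonempty domain is \emph{$M$-convex} if, for all $x,x'$ in its domain and every $u$ with $x^u>x'^u$, some $w$ with $x^w<x'^w$ satisfies
\[
f(x)+f(x')\ge f(x-\chi_u+\chi_w)+f(x'+\chi_u-\chi_w).
\]
A function is \emph{laminar convex} if it is a sum of terms $\psi_I(x(I))$ with $\psi_I$ convex, where any two of the sets $I$ are nested or disjoint. We use two standard facts \citep[Sec.~6.3 and Thm.~6.13]{murota2003}.
\begin{itemize}
\item[(M1)] A finite laminar convex function, restricted to the integer points with a given coordinate sum, is $M$-convex.
\item[(M2)] $M$-convexity is preserved by integer translation, positive scaling, addition of a separable convex function, restriction to a box, and aggregation, provided the result has nonempty domain and is never $-\infty$. Aggregation replaces two variables by their sum and minimizes over the ways of dividing that sum.
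\end{itemize}

\subsubsection{Column Generation from the Offset Sweep}\label{sec:method}

The offset sweep \citep[App.~E]{mc2026} is the systematic sampling scheme of \citet{madow1949}, and we use it in the following geometric form. Fix an ordering of the coordinates, and lay arcs of lengths $x^{*j}$ end to end, in that order, around a circle of circumference one. The $n$ endpoints cut the circle into at most $n$ \emph{cells}. Each cell is covered by exactly $p$ arcs and so defines a candidate. These candidates are the \emph{starting columns}. Weighted by the lengths of their cells, they form a feasible solution of~\eqref{eq:lp}. They depend only on the cyclic order of the coordinates.

Column generation keeps a \emph{pool} of candidates, initially the starting columns, and repeats three steps.
\begin{enumerate}
\item Find an optimal basis of the \emph{master}, which is~\eqref{eq:lp} restricted to the pool. Let $\mu\in\mathbb R^n$ satisfy $\mu^\top v=f(v)$ for the basic columns $v$.
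\item Find a candidate of maximum \emph{profit} $\mu^\top v-f(v)$, the negative of its reduced cost. Stop if this profit is not positive.
\item Possibly delete some nonbasic columns, and add the candidate to the pool.
\end{enumerate}
An \emph{iteration} is one execution of step~3, and a \emph{run} may break ties arbitrarily. A run is \emph{basis-only} if it always deletes all nonbasic columns. It is \emph{start-keeping} if it never deletes a starting column; its other deletions are unrestricted. The \emph{optimality gap} is the value of the master minus $f^{**}(x^*)$.

\subsubsection{Earlier Lower Bounds}

Exponential examples for the simplex method with Dantzig's rule go back to \citet{klee1972}, and for networks to \citet{zadeh1973}. As in the Klee--Minty cube, our data have geometrically separated scales. Our first example runs a binary counter by always updating the highest improvable index, an idea used by \citet{melekopoglou1994} for policy iteration.

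Column generation without deletions is dual to the cutting-plane method of \citet{kelley1960}. An example of Nemirovski shows that Kelley's method can take exponentially many steps for a convex function on a ball \citep[Sec.~3.3.2]{nesterov2004}. \citet{zhang2024} prove exponential bounds for the related double oracle algorithm. Theirs hold for all tie-breaking in partially observable stochastic games, and for adversarial tie-breaking in tree-form games. \citet{klein2015} give polynomial lower bounds for all Dantzig--Wolfe-type packing and covering algorithms. On the positive side, \citet{zhou2018} show that a variant of Kelley's method converges linearly on the sum of a Lov\'asz extension and a smooth strongly convex function.

These results do not decide the question for~\eqref{eq:lp}. Here the constraint matrix cannot be designed, since it consists of all $\binom np$ candidates. The costs of the candidates are tied together by the exchange axiom, and the starting basis is dictated by $x^*$ and the ordering.

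\section{A Triangular Family of Decomposition LPs}

\subsection{Overview}

We choose $x^*$ so that the master is described by $d$ prices $y_1,\ldots,y_d$, each determined by a single column and the earlier prices. An entering column lowers the price of the last index that it uses. The costs will make this drop raise later prices, so that the later indices become profitable again and must be processed anew. This section supplies the point $x^*$, the formula for the prices, and a class of $M$-convex costs. Sections~\ref{sec:basis} and~\ref{sec:keep} choose the costs.

\subsection{The Target Point and Its Sweep}

Partition the coordinates into \emph{groups} $I_1,\ldots,I_d$ and a set $Z$ of $m\ge2$ \emph{spacers}. Each group is a singleton or a triple, and has a sign $\sigma_k\in\{+1,-1\}$. Put $c_k=0$ for a positive singleton, $c_k=1$ for a negative singleton or a positive triple, and $c_k=2$ for a negative triple. The \emph{pattern} of $x$ is the vector $z(x)$ with
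\[
z_k(x):=\sigma_k\big(x(I_k)-c_k\big),\qquad k=1,\ldots,d.
\]
On candidates, $z_k$ ranges over $\{0,1\}$ for a singleton and over $\{-1,0,1,2\}$ for a triple. A candidate is \emph{neutral} if its pattern is zero. Otherwise its \emph{top} is the largest $k$ with $z_k\ne0$, and it is \emph{regular} if $z\ge0$ and $z_k=1$ at its top. Unit vectors of $\mathbb Z^d$ are written $e_k$.

A reference point $x^0$ equals $c_k/|I_k|$ on each $I_k$. Its spacer coordinates lie in $(0,1)$, have an integer sum $H$, and satisfy
\begin{align}
x^0(Y)\notin\tfrac13\mathbb Z\qquad\text{for all }\varnothing\ne Y\subsetneq Z.\label{eq:generic}
\end{align}
Such coordinates can be obtained from any \emph{nominal masses} in $(0,1)$ that have an integer sum and are multiples of some $\eta$ with $1/\eta\in\mathbb Z$. Add $\eta/(3m)$ to all of them but one, and subtract $(m-1)\eta/(3m)$ from the last. The mass of each nonempty proper subset changes by a nonzero amount of absolute value less than $\eta/3$, which gives~\eqref{eq:generic}.

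Let $L$ be a common denominator of $x^0$; in all our instances it is polynomial in $n$. Set $\xi_k:=100^{-k}/(nL)$ and
\begin{align}
x^{*j}:=x^{0j}+\frac{\sigma_k\xi_k}{|I_k|}\quad(j\in I_k),\qquad
x^{*j}:=x^{0j}-\frac1m\sum_k\sigma_k\xi_k\quad(j\in Z).\label{eq:target}
\end{align}
Then $x^*\in(0,1)^n$, its sum is $p=H+\sum_kc_k$, and $z(x^*)=\xi$. A candidate with pattern $z$ contains $H-\sum_k\sigma_kz_k$ spacers.

The spacers divide the cyclic order into $m$ \emph{segments}, possibly empty. An ordering is \emph{admissible} if every triple fills a segment by itself, so every ordering is admissible when there are no triples. Laying out $x^0$ in place of $x^*$ gives each spacer a \emph{reference arc}. In this layout a segment of an admissible ordering has integer length. It therefore starts and ends at the same point of the circle, which we call its \emph{position}.

\begin{lemma}[The starting basis]\label{lem:sweep}
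Let the ordering be admissible.
\begin{enumerate}
\item[(a)] The starting columns are $n-d$ neutral columns of weight at least $1/(2L)$ and, for each $k$, one regular column $v_k$ with top $k$. They form a basis of $\mathbb R^n$ in which the coordinates of every candidate have absolute value at most $3n$.
\item[(b)] If $I_k$ has the smallest index in its segment, or all groups in that segment have the same sign, then $z(v_k)=e_k$.
\item[(c)] A spacer belongs to $v_k$ if the position of the segment of $I_k$ is interior to the spacer's reference arc. It does not belong to $v_k$ if this position is outside the closed reference arc.
\end{enumerate}
\end{lemma}

\begin{proof}
In the layout of $x^0$, two endpoints coincide exactly when the coordinates between them have integer total mass. By~\eqref{eq:generic}, such a stretch contains no spacer or all of them, so it or its complement lies within one segment. The distinct endpoints are thus the $m$ positions and two further points for each triple. That makes $n-d$ points, all multiples of $1/L$. Passing to $x^*$ moves each endpoint by at most $2\sum_k\xi_k<1/(4L)$.

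The arcs of $I_k$ have total length $c_k+\sigma_k\xi_k$. They cover each point $c_k$ times, except on a short arc $W_k$ of length $\xi_k$ between the two outer endpoints of the group. So a cell has $z_k=1$ if it lies in $W_k$, and $z_k=0$ otherwise. The arc $W_k$ lies within $1/(4L)$ of the position of its segment.

Between any two consecutive points among the $n-d$ there is therefore a neutral cell of length at least $1/(2L)$. Since $\xi_k>\sum_{j>k}\xi_j$, some cell of $W_k$ lies in no later $W_j$, and its column has top $k$. We have found $n$ cells, so there are no others. Under either hypothesis of (b), $W_k$ shares no cell with an earlier $W_j$, which proves (b). Part (c) follows from the bounds $1/(4L)$ above.

Because there are $n$ cells, the endpoints are distinct. Number the coordinates along the ordering. The columns of the two cells that meet at the $i$-th endpoint differ by $\chi_{i+1}-\chi_i$. The difference between a candidate and a fixed starting column equals $\sum_{i<n}N_i(\chi_{i+1}-\chi_i)$ with $|N_i|\le n$. Hence the candidate is a combination of the starting columns with coefficients at most $2n+1$ in absolute value. The candidates span $\mathbb R^n$, so the starting columns form a basis.
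\end{proof}

\subsection{Solving the Master}

\begin{lemma}[Triangular master]\label{lem:master}
Let the ordering be admissible, and let $f$ vanish on neutral candidates. Suppose the pool consists of the neutral starting columns and of regular columns, at least one for each top. Then the feasible bases are exactly the sets formed by the neutral starting columns and one column for each top, and they are nondegenerate. Define \emph{prices} recursively by
\begin{align}
y_k:=\min\Big\{f(v)-\sum_{j<k}y_jz_j(v):\ v\text{ is in the pool and has top }k\Big\}.\label{eq:prices}
\end{align}
A feasible basis is optimal if and only if its columns attain these minima. For every optimal basis, a candidate $v$ has profit $y^\top z(v)-f(v)$, and the value of the master is $y^\top\xi$.
\end{lemma}

\begin{proof}
We may regard $z$ as a linear map, by replacing $c_k$ with $c_k\sum_jx^j/p$. Let $\lambda$ be feasible for the master, and let $w_k$ be the total weight of the columns with top $k$. Applying $z_k$ to $\sum_v\lambda_vv=x^*$ gives
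\[
\xi_k=w_k+\sum_{v\text{ with top}>k}\lambda_vz_k(v).
\]
Since $0\le z_k(v)\le2$ and $2\sum_{j>k}\xi_j<\xi_k$, downward induction gives $0<w_k\le\xi_k$. Next, expand the same equation in the starting basis. By Lemma~\ref{lem:sweep}(a), each neutral starting column has
\[
\lambda_v\ge\frac1{2L}-3n\sum_k\xi_k>0.
\]
So every feasible basis has the stated form and is nondegenerate. Conversely, a set of that form is linearly independent, because its nonzero patterns are triangular. The same two calculations show that the coordinates of $x^*$ in it are positive.

By~\eqref{eq:prices}, the linear function $y^\top z$ is at most $f$ on the pool. Equality holds exactly on the neutral columns and on the columns attaining the minima. These include a feasible basis, so $y^\top z$ is dual optimal. The remaining claims follow from complementary slackness.
\end{proof}

As long as only regular columns enter, the lemma applies at every iteration, because the basis is never deleted.

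\subsection{The Cost Functions}

A \emph{split} of a pattern $z$ is a pair $s,g\in\mathbb Z^d$ with $s+g=z$. Our costs reward $s$ and penalize splits that violate a system of integer linear inequalities. The system always includes $0\le s_k,g_k\le1$. We write $\viol(s,g)$ for the sum of the violations, and call a split \emph{feasible} if this sum is zero. Given integer rewards $\rho\ge0$, an integer $\Lambda>2\|\rho\|_1$ and an integer-valued surcharge $\Psi\ge0$, put
\begin{align}
f(x):=\min_{s+g=z(x)}\Big\{-\rho^\top s+\Psi(g,x|_Z)+\Lambda\viol(s,g)\Big\},\qquad x\in\mathcal X.\label{eq:cost}
\end{align}

\begin{lemma}[Split costs]\label{lem:cost}
The expression in braces is at least $-\|\rho\|_1$ on every split, and at least $\Lambda-2\|\rho\|_1$ on every infeasible split. If it is laminar convex in the variables $\sigma_ks_k$, $\sigma_kg_k$ and $x^j$ for $j\in Z$, then $f$ is $M$-convex. The same is true of a sum of costs~\eqref{eq:cost} that involve disjoint sets of groups and spacers.
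\end{lemma}

\begin{proof}
The constraints $s_k\le1$ give $\rho^\top s\le\|\rho\|_1(1+\viol(s,g))$, and both bounds follow.

Restrict the expression, or the sum of such expressions, to the hyperplane on which the listed variables sum to $H$. By (M1) it is $M$-convex. Aggregate $\sigma_ks_k$ with $\sigma_kg_k$ and translate by $c_k$. By (M2) this gives an $M$-convex function of the totals $x(I_k)$ and the spacer coordinates.

We check that replacing each total by the coordinates of its group preserves the exchange axiom, treating a spacer as a group of size one. Let $x^u>x'^u$. If some $w$ in the group of $u$ has $x^w<x'^w$, then exchanging $u$ with $w$ changes neither value. Otherwise the group of $u$ has a larger total in $x$ than in $x'$. The axiom for the totals then supplies a group with a smaller total in $x$, and any $w$ in it with $x^w<x'^w$ works. Finally, restrict to $x\ge0$.
\end{proof}

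\section{Keeping Only the Basis}\label{sec:basis}

\subsection{The Instance}

Let $d\ge3$ and $\sigma_k=(-1)^{k+1}$. Let $I_1$ be a singleton and $I_2,\ldots,I_d$ triples. Take $m=2\lceil d/2\rceil$ spacers of nominal mass $1/2$, so that $H=\lceil d/2\rceil$ and $n\le4d$. Assign the coordinates so that, in the given ordering, each group fills its own segment. Define $f$ by~\eqref{eq:cost} with $\Psi=0$, $\rho=(2,1,\ldots,1)$, $\Lambda=3^{d+2}$, and the constraints
\[
0\le s_k,g_k\le1\quad(1\le k\le d),\qquad s_{k-1}\le g_k\quad(2\le k\le d),\qquad s_d\le0.
\]
We have $s_{k-1}-g_k=\sigma_{k-1}(\sigma_{k-1}s_{k-1}+\sigma_kg_k)$, and these pairs of variables are disjoint. So $f$ is $M$-convex by Lemma~\ref{lem:cost}. The only feasible split of $0$ or of $e_k$ has $s=0$. Hence all neutral candidates and, by Lemma~\ref{lem:sweep}(b), all starting columns cost zero.

\subsection{A Binary Counter}

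For $\{1,2\}\subseteq S\subseteq\{1,\ldots,d\}$, define a feasible split by
\[
s_k(S):=[k\in S\text{ and }k+1\in S],\qquad g_k(S):=[k\in S\text{ and }k\ge2].
\]
An \emph{$S$-column} is a candidate with pattern $s(S)+g(S)$ and cost $-\rho^\top s(S)$. It is regular and has top $\max S$. We say that a basis is in \emph{state $S$} if its column with top $k$ is
\begin{itemize}
\item an $(S_{<k}+k)$-column, when $k\notin S$;
\item an $(S_{<j}+j+k)$-column, when $k\in S$ and $j$ is the largest index below $k$ outside $S$;
\item the starting column $v_k$, when $\{1,\ldots,k\}\subseteq S$.
\end{itemize}

\begin{lemma}[Pricing in state $S$]\label{lem:binary}
At a basis in state $S$, the maximum profit is positive, and every candidate attaining it is an $S$-column.
\end{lemma}

\begin{proof}
Let $G_k$ be the value of $y^\top(s+g)+\rho^\top s$ at the split of $S_{<k+1}$. We have $y_1=y_2=0$ and $G_2=2$. For $k\ge3$,
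\[
G_k=G_{k-1}+[k\in S]\big(y_k+[k-1\in S](y_{k-1}+1)\big).
\]
Every basic column has profit zero, so for $k\ge3$
\begin{align}
y_k=\begin{cases}
-G_{k-1}-[k-1\in S](y_{k-1}+1),&k\notin S,\\
-[k-1\notin S](y_{k-1}+1),&k\in S.
\end{cases}\label{eq:binaryprices}
\end{align}
The second line is clear when the basic column is $v_k$. Otherwise it comes from subtracting the profit of the $(S_{<j}+j)$-column from that of the $(S_{<j}+j+k)$-column. Induction on $k$ now gives $2\le G_k\le3^k$, $|y_k|\le3^k$, and
\[
y_k\le-2\ \text{ if }k\notin S,\qquad y_k=0\ \text{ if }k-1,k\in S,\qquad y_k\ge1\ \text{ if }k\in S,\ k-1\notin S.
\]

Pricing maximizes $y^\top(s+g)+\rho^\top s-\Lambda\viol(s,g)$ over the candidates and their splits. Since $y^\top z\le2\|y\|_1\le3^{d+1}<\Lambda-2\|\rho\|_1$, infeasible splits have negative value. For feasible splits, $g_1$ contributes nothing. Each pair $(s_{k-1},g_k)$ can be $(0,0)$, $(0,1)$ or $(1,1)$, with respective contributions
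\[
0,\qquad y_k,\qquad y_k+y_{k-1}+\rho_{k-1}.
\]
If $k-1,k\in S$, the third is positive and the other two are zero. If $k\in S$ and $k-1\notin S$, the second is positive and the other two are zero. If $k\notin S$, the larger of the last two is $-G_{k-1}<0$. In every case the unique best choice is $(s_{k-1}(S),g_k(S))$. In particular $s_1=1$, which forces $g_1=0$ because $I_1$ is a singleton. The total is $G_d>0$.

It remains to see that some candidate has this pattern. Pairs equal to $(1,1)$ cancel in $\sum_k\sigma_kz_k$, and at most $d/2$ pairs equal $(0,1)$. So the required number of spacers lies between $0$ and $2H=m$.
\end{proof}

\begin{theorem}[Basis-only runs]\label{thm:basis}
For every $d\ge3$ there is a dimension $n\le4d$ with the following property. For each fixed ordering of the coordinates there is an instance, with $|f|\le2^{O(n)}$ on the candidates, on which every basis-only run performs at least $2^{d-2}\ge2^{n/4-2}$ iterations. After $2^{d-2}-1$ iterations, more than $98\%$ of the initial optimality gap remains.
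\end{theorem}

\begin{proof}
The starting basis is in state $\{1,\ldots,d\}$. Suppose the basis is in state $S$, and let $t=\max S$. By Lemma~\ref{lem:binary} an $S$-column enters, and by Lemma~\ref{lem:master} it replaces the basic column with top $t$. If $t\ge3$, we claim that the new basis is in state
\[
S':=S_{<t}\cup\{t+1,\ldots,d\}.
\]
For $k<t$ the two states ask for the same column. For $k=t$, state $S'$ asks for an $S$-column. For $k>t$, both ask for an $(S+k)$-column. This proves the claim. The map $S\mapsto S'$ decrements a binary counter with digits $3,\ldots,d$. So the run visits all $2^{d-2}$ states and performs an iteration in each.

The master starts at value $0$. In the last state $\{1,2\}$, equation~\eqref{eq:binaryprices} gives $y=(0,0,-3,-2,\ldots,-2)$, so the value is at least $-3\xi_2/99$. On the other hand, replacing $v_2$ in the starting basis by a $\{1,2\}$-column gives a feasible basis of value $-2\xi_2$. Hence $f^{**}(x^*)\le-2\xi_2$, and at most a fraction $3/198$ of the gap has been closed.
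\end{proof}

\begin{example}
For $d=5$, the first eight iterations are as follows.
\begin{center}\upshape
\begin{tabular}{cccc}
\toprule
state $S$ & $(y_3,y_4,y_5)$ & entering pattern & cost\\
\midrule
$\{1,2,3,4,5\}$ & $(0,0,0)$ & $(1,2,2,2,1)$ & $-5$\\
$\{1,2,3,4\}$ & $(0,0,-5)$ & $(1,2,2,1,0)$ & $-4$\\
$\{1,2,3,5\}$ & $(0,-4,3)$ & $(1,2,1,0,1)$ & $-3$\\
$\{1,2,3\}$ & $(0,-4,-3)$ & $(1,2,1,0,0)$ & $-3$\\
$\{1,2,4,5\}$ & $(-3,2,0)$ & $(1,1,0,2,1)$ & $-3$\\
$\{1,2,4\}$ & $(-3,2,-7)$ & $(1,1,0,1,0)$ & $-2$\\
$\{1,2,5\}$ & $(-3,-2,1)$ & $(1,1,0,0,1)$ & $-2$\\
$\{1,2\}$ & $(-3,-2,-2)$ & $(1,1,0,0,0)$ & $-2$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Keeping the Starting Columns}\label{sec:keep}

The counter of Section~\ref{sec:basis} relies on positive prices, which cannot occur while its starting columns remain in the pool. We now build a counter in which no earlier column regains a positive profit while the counter runs, so that storing columns does not help. It uses only singleton groups, which also lets us analyze random orderings.

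\subsection{The Instance}

All groups are singletons, and we identify them with their indices. They are divided into $K$ \emph{modules} of consecutive indices. A module begins with $2R$ \emph{heads}, $R$ of each sign. It continues with $D\ge2$ \emph{pairs}
\[
a_1<b_1<a_2<b_2<\cdots<a_D<b_D,
\]
where $a_i$ and $b_i$ have sign $(-1)^{i+1}$. Thus $d=2K(R+D)$. Each module owns two spacers $\alpha$ and $\beta$, and the other spacers are \emph{ordinary}. We choose the spacer masses later, subject to the following condition.
\begin{itemize}
\item[(C)] Every $0/1$ assignment to the groups and the owned spacers with $|\sum_k\sigma_kz_k|\le d-d/K$ extends to a candidate.
\end{itemize}

The function $f$ is the sum, over the modules, of the following cost of the form~\eqref{eq:cost}. Heads have reward $0$, and $a_1,b_1,\ldots,a_D,b_D$ have rewards $2D,2D-1,\ldots,1$. Put $V:=3D^2\ge\|\rho\|_1$ and $\Lambda:=5V$. Let $g^+$ and $g^-$ be the sums of $g$ over the positive and the negative groups of the module. The constraints are
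\[
0\le s_k,g_k\le1,\quad s_k\le0\text{ on heads},\quad
\Big|\sum_{j\le k}\sigma_js_j\Big|\le1,\quad\sum_j\sigma_js_j=0,\quad g^+\le1,\quad g^-\le1,
\]
with all indices ranging over the module. The surcharge is
\[
\Psi:=V(g^++x^\alpha-1)_++V(g^--x^\beta)_+ .
\]
Apart from single variables, these terms involve three disjoint nested families of the variables in Lemma~\ref{lem:cost}. They are the prefixes of $(\sigma_js_j)$, the positive $g$-variables with and without $x^\alpha$, and the negative $g$-variables with and without $x^\beta$. So $f$ is $M$-convex.

Neutral candidates cost zero and never enter, and all other candidates are regular. Lemma~\ref{lem:master} therefore applies throughout every run, for every ordering. A candidate with pattern $e_k$ costs $V$ if $k$ is positive and the $\alpha$ of its module is present, or if $k$ is negative and the $\beta$ of its module is absent. Otherwise it costs $0$.

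\begin{definition}[Primed module]
An ordering \emph{primes} a module if $z(v_k)=e_k$ for all its groups $k$, and these starting columns cost $V$ for exactly one head of each sign and $0$ for all other groups.
\end{definition}

\subsection{A Fibonacci Counter}

Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, and $\varphi=(1+\sqrt5)/2$. Then $F_{D+1}\ge\varphi^{D-1}$.

\begin{proposition}[One primed module suffices]\label{prop:fibonacci}
If (C) holds and the ordering primes some module, then every start-keeping run performs at least $2F_{D+1}-1$ iterations.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to the primed module.} Call an iteration \emph{relevant} if the top of its column lies in the primed module or before it. Deleting nonbasic columns and adding a column with top $k$ leaves $y_1,\ldots,y_{k-1}$ unchanged, because the basis contains a minimizer for each line of~\eqref{eq:prices}. So only relevant iterations affect the prices up to the end of the module. A relevant iteration returns a candidate of maximum profit among those whose pattern vanishes after the module. The run is finite by nondegeneracy, so while that maximum is positive, another relevant iteration must occur.

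Suppose that every relevant column so far has its top in a pair of the module. Then the heads and the earlier modules still have their initial prices. The two costly heads have price $V$, and the other heads have price $0$. Pair elements have price at most $0$, because their starting columns are kept. The module's share of $y^\top z$ is thus at most $2V$, whereas an infeasible split costs at least $3V$. So only feasible splits matter in this module. The unique best $g$ selects the two costly heads, and it earns $2V$ with $\alpha$ absent and $\beta$ present. The vector $s$ is the indicator of a \emph{balanced} set of pair elements, meaning one whose signed partial sums stay in $[-1,1]$ and end at $0$.

The primed module then contributes $0$ to $\sum_k\sigma_kz_k$. By (C), the earlier modules can be optimized independently of it, and they contribute a constant nonnegative profit. Put $\nu:=y+\rho$. We conclude that the pair elements of the next relevant column form a balanced set $U$ maximizing $\nu(U)$, and that the profit of this column is
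\begin{align}
\Gamma+\nu(U)\label{eq:profit}
\end{align}
for a constant $\Gamma\ge2V$. This profit is positive, since the empty set is balanced. Formula~\eqref{eq:profit} remains valid for the column when the pair prices change later, so we identify the column with $U$.

Call a pair element \emph{blocked} if its price is at most $-\Gamma$. Since $\|\rho\|_1\le V<\Gamma$, a maximizer of $\nu$ contains no blocked element, and a column with two blocked elements has negative profit.

\emph{Step 2: The sequence of columns.} A \emph{chain} is a set $T=\{1=i_0<i_1<\cdots<i_r\le D\}$ in which consecutive elements differ by odd numbers. The integer $t$ has $F_t$ compositions into odd parts, so there are $1+\sum_{t<D}F_t=F_{D+1}$ chains. List them so that $T'$ precedes $T$ when the smallest element of their symmetric difference lies in $T'$. The list starts with $\{1,\ldots,D\}$ and ends with $\{1\}$. For a chain with $r\ge1$, $j=\max T$ and $u\in\{a_j,b_j\}$, define the balanced set
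\[
U(T,u):=\{a_1\}\cup\bigcup_{0<l<r}\{a_{i_l},b_{i_l}\}\cup\{u\}.
\]
We claim that the relevant iterations generate $U(T,a_j)$ and then $U(T,b_j)$, for each chain $T\ne\{1\}$ in turn. One more relevant iteration follows by Step~1, so the claim implies the proposition.

Let $Q(T):=\{i\notin T:T_{<i}+i\text{ is a chain}\}$. We prove the claim by induction, together with the following description of the basic columns whose tops are pair elements.
\begin{itemize}
\item[(A)] When $T$ is reached, the basic column with top $u$ is $U(T_{<i}+i,u)$ if $u$ belongs to a pair $i\in Q(T)$, and it is $v_u$ otherwise.
\item[(B)] After $U(T,a_j)$ is generated, it is basic for $a_j$, and the other columns are as in (A).
\end{itemize}
In each case we compute the prices at which the listed columns have profit zero. We then check that every other starting or generated column with its top in a pair has negative profit. Provided that the listed columns are in the pool, they are then the unique minimizers in~\eqref{eq:prices}, and they stay basic until the next relevant iteration. The unlisted starting columns need no separate check, because the corresponding prices will be negative.

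\emph{Step 3: Case (A).} Elements of pairs outside $Q(T)$ have price $0$. If $u$ lies in a pair $i\in Q(T)$, the other elements of $U(T_{<i}+i,u)$ belong to pairs in $T$. Hence
\begin{align}
y_u=-\Gamma-\rho\big(U(T_{<i}+i,u)\big),\label{eq:blocked}
\end{align}
and $u$ is blocked. Consider an earlier column $U(T',u)$, and let $i$ be the smallest element of the symmetric difference of $T'$ and $T$. Then $i\in T'$ and $i\in Q(T)$. If $i=\max T'$, the column is listed. Otherwise it contains both $a_i$ and $b_i$, and its profit is negative.

For pricing, discard the pairs in $Q(T)$. The remaining pairs fall into $r+1$ maximal stretches of equal sign, and these begin with the pairs $i_0,\ldots,i_r$. A balanced set takes at most two elements from any stretch, and at most one from the first and from the last. On these elements $\nu=\rho$ is positive and strictly decreasing. So for $r\ge1$ the unique maximizer is $U(T,a_j)$.

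\emph{Step 4: Case (B).} The listed columns are in the pool, since each was basic or has just been added. Prices before $a_j$ are as in Step~3, and $a_j$ is now blocked. Put $\gamma:=\rho_{b_j}>0$. If $i>j$ and $i-j$ is odd, then $i\in Q(T)$, and for $u\in\{a_i,b_i\}$
\[
U(T+i,u)=U(T,a_j)\cup\{b_j,u\}.
\]
Both $U(T+i,u)$ and $U(T,a_j)$ have profit zero, so $\nu_u=-\gamma$. If $i>j$ and $i-j$ is even, then $\nu_u=\rho_u<\gamma$. Now let $U'$ be any set of pair elements from $b_j$ onward. Let $\delta$ be the number of its elements with the sign of $b_j$, minus the number with the opposite sign. Then
\begin{align}
\nu(U')\le\delta\gamma,\label{eq:suffix}
\end{align}
with strict inequality if $U'$ has an element of the sign of $b_j$ other than $b_j$ itself.

Earlier columns whose chain first differs from $T$ at some $i<j$ are handled as in Step~3. If $i>j$, the column is $U(T,a_j)\cup U'$ with $b_j\in U'$ and $\delta=0$. Its profit is $\nu(U')$. By~\eqref{eq:suffix} this is negative unless $U'=\{b_j,u\}$, in which case the column is listed.

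For pricing, take a balanced set with no blocked element. Its part before $a_j$ has value at most $\rho(U(T,a_j)\setminus\{a_j\})$, by the count of stretches in Step~3, and only that set attains the bound. Its part $U'$ from $b_j$ onward has $\delta\le1$. So $\nu(U')\le\gamma$, with equality only for $U'=\{b_j\}$. The unique maximizer is therefore $U(T,b_j)$.

\emph{Step 5: The next chain.} The chain after $T$ is $T^+=T_{<j}\cup\{j+2,\ldots,D\}$, and $Q(T^+)=Q(T)_{<j}+j$. Each column listed in (A) for $T^+$ is a starting column, a basic column of (B), or the new column $U(T,b_j)$. All of them are in the pool of a start-keeping run. For the first chain $Q$ is empty, and (A) lists only starting columns. This completes the induction.
\end{proof}

\subsection{A Fixed Ordering}

\begin{theorem}[Start-keeping runs]\label{thm:keep}
Let $D\ge2$ and $n=2D+7$. For each fixed ordering of the coordinates there is an instance, with $|f|=O(n^3)$ on the candidates, on which every start-keeping run performs at least
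\[
2F_{D+1}-1\ \ge\ \varphi^{(n-9)/2}
\]
iterations. After $2F_{D+1}-2$ iterations, more than $98\%$ of the initial optimality gap remains.
\end{theorem}

\begin{proof}
Take $K=R=1$ and five spacers $\alpha,\beta,o_1,o_2,o_3$ with $x^0=2/5$ on each. Then~\eqref{eq:generic} holds and $H=2$. Condition (C) holds because there are three ordinary spacers. Assign the coordinates so that the ordering reads
\[
\text{negative pairs},\ \alpha,\ \text{negative head},\ o_1,\ \text{positive pairs},\ \beta,\ \text{positive head},\ o_2,\ o_3 .
\]
The four nonempty segments have positions $0$, $2/5$, $4/5$ and $1/5$. The reference arc of $\alpha$ is $[0,2/5]$. It has the position of the positive head in its interior and avoids that of the positive pairs. The reference arc of $\beta$ is $[-1/5,1/5]$. It has the position of the negative pairs in its interior and avoids that of the negative head. By Lemma~\ref{lem:sweep}(b) and (c) the module is primed, and Proposition~\ref{prop:fibonacci} gives the iteration count. Lemma~\ref{lem:cost} and the split $s=0$, $g=z$ give $-V\le f\le6Vd$ on the candidates.

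The master starts at value $V(\xi_1+\xi_2)$. When the chain $\{1\}$ is reached, \eqref{eq:blocked} with $\Gamma=2V$ shows that all pair prices are at least $-3V$. So the value has dropped by at most $3V\xi_2/99$. Each pattern $e_k$ is realized by a candidate of cost zero, so Lemma~\ref{lem:master} gives $f^{**}(x^*)\le0$. The initial gap thus exceeds $100V\xi_2$, and the last claim follows.
\end{proof}

A run without deletions never generates a column twice, so it has at most $\binom np\le2^n$ iterations. For such runs Theorem~\ref{thm:keep} is tight up to the constant in the exponent.

\subsection{A Random Ordering}

In the next theorem the instance is fixed first, and the ordering is drawn afterwards.

\begin{theorem}[Random orderings]\label{thm:random}
Let the ordering be uniformly random, and let $N$ be the smallest number of iterations of any start-keeping run for that ordering.
\begin{enumerate}
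\item[(a)] There is an absolute constant $c>0$ such that, for all $K\ge1$ and $D\ge6$, some instance of dimension $n=\Theta(KD^2)$ has $N\ge\varphi^{D-1}$ with probability at least $1-e^{-cK}$. For $K=D$, this gives $N\ge2^{\Omega(n^{1/3})}$ with probability $1-2^{-\Omega(n^{1/3})}$.
\item[(b)] There are instances of arbitrarily large dimension $n$ with $\mathbb E[N]\ge2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The spacers.} Let $R\ge6$ and $\eta=1/(10R)$. Give each $\alpha$ nominal mass $10\eta$ and each $\beta$ nominal mass $1-10\eta$. Add $30dR$ ordinary spacers of nominal mass $\eta$. Then $H=3d+K$ and $30dR\le m\le n\le32dR$. Any assignment to the groups and the owned spacers needs between $2d-K$ and $4d+K$ ordinary spacers, so (C) holds.

\emph{Step 2: The positions are well spread.} Fix any cyclic order of the spacers. This determines their reference arcs and the positions of the segments, because singleton groups have integer mass in $x^0$. The positions are the starting points of the reference arcs. These arcs cover each generic point $H$ times, so the ordinary ones cover it between $2d$ and $4d$ times. An ordinary arc has length between $2\eta/3$ and $4\eta/3$.

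For a positive group, let $J$ be the reference arc of the $\alpha$ of its module. For a negative group, let $J$ be the complement of the reference arc of the $\beta$ of its module. In both cases the length of $J$ is within $\eta/3$ of $10\eta$.

Take four generic points close to distances $2\eta$, $4\eta$, $6\eta$ and $8\eta$ from the start of $J$. The ordinary arcs that cover them are distinct and start in the interior of $J$. So at least $8d$ positions are interior to $J$. In the other direction, the ordinary arcs that start in the closure of $J$ lie within an arc of length $12\eta$. There are at most $4d\cdot12\eta/(2\eta/3)=72d$ of them. Adding the $2K\le d$ owned spacers, at most $73d$ positions lie in the closure of $J$.

\emph{Step 3: Inserting the groups.} Generate the cyclic order by first arranging the spacers at random. Then insert the groups in increasing order of index, each between a uniformly chosen pair of neighbors. At each insertion there are between $30dR$ and $32dR$ places. At most $d$ segments are already occupied, and they contain at most $2d$ places.

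Say that a group \emph{hits} if it lands in an empty segment whose position is interior to its arc $J$. Say that it \emph{misses} if it lands in an empty segment whose position is outside the closure of $J$. Conditionally on any history,
\[
\Pr[\text{hit}]\ge\frac{7d}{32dR}\ge\frac1{5R},\qquad
\Pr[\text{miss}]\ge1-\frac{75d}{30dR}\ge1-\frac3R .
\]
In both cases the group keeps the smallest index in its segment, whatever is inserted later. By Lemma~\ref{lem:sweep}(b) and (c), its starting column has pattern $e_k$, and it costs $V$ after a hit and $0$ after a miss. So a module is primed if exactly one head of each sign hits and all its other groups miss. We sum over the $R^2$ choices of these two heads. Conditionally on the earlier modules, the event has probability at least
\[
q:=\frac1{25}e^{-12-12D/R}\ \le\ R^2\Big(\frac1{5R}\Big)^2\Big(1-\frac3R\Big)^{2R+2D},
\]
where we used $1-t\ge e^{-2t}$ for $0\le t\le1/2$. By Proposition~\ref{prop:fibonacci}, $N\ge\varphi^{D-1}$ with probability at least $1-(1-q)^K$.

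For (a), take $R=D$. Then $d=4KD$, $n=\Theta(KD^2)$, and $q$ is an absolute constant. For (b), take $K=1$ and $R=60$. Then $n=\Theta(D)$ and $\mathbb E[N]\ge q\varphi^{D-1}=\Omega\big((\varphi e^{-1/5})^D\big)$, where $\varphi e^{-1/5}>1$.
\end{proof}

\begin{remark}[Nearly separable costs]\label{rem:separable}
Let $h$ be a finite separable convex function, such as the placement cost in the experiments of \citet{mc2026}, and let $\varepsilon>0$. For any of our functions $f$, the function $h+\varepsilon f$ is $M$-convex by (M2). Since $h$ agrees with a linear function on $\mathcal V$, all profits are multiplied by $\varepsilon$, and the runs are the same as for $f$. Thus Theorems~\ref{thm:basis}--\ref{thm:random} give the same iteration counts for $h+\varepsilon f$, although $h$ itself needs no iteration at all.
\end{remark}

\section{Conclusion}

Column generation from the offset sweep can need exponentially many iterations to evaluate the convex extension of an $M$-convex function, although every pricing step is polynomial. For an ordering fixed in advance, this happens both when only the basis is kept and when the starting columns are kept, however ties are broken. In the second case the count remains superpolynomial for almost all orderings on a suitable instance. These bounds concern the algorithm: the problem itself is polynomial by the theorem of \citet{mc2026}.

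Our proofs leave several variants open. They do not cover basis-only runs from a random ordering, or rules that delete starting columns while keeping other nonbasic ones. They also do not cover orderings chosen from $x^*$ or $f$, pools seeded with several sweeps, several new columns per iteration, or dual stabilization. Finally, the points $x^*$ in~\eqref{eq:target} have exponentially large denominators. We do not know whether the iteration count is polynomial when both these denominators and the costs are polynomially bounded.

\end{document}
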